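\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\begin{document}
\title{First-Fit Decreasing for $k$-times bin packing: the absolute ratio tends to $4/3$, not $11/9$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{First-Fit Decreasing for $k$-times bin packing}
\institute{}
\maketitle

\begin{abstract}
In $k$-times bin packing, every item has to be placed in $k$ different bins. Baghel, Ravsky and Segal-Halevi introduced this problem as a model of fair electricity distribution. Their algorithms $FFk$ and $FFDk$ run First-Fit on $k$ consecutive copies of the unsorted and the sorted item list. They conjectured that $FFDk$ uses at most $\frac{11}{9}OPT+\frac69$ bins.

We disprove this conjecture for $k=9$ and for every $k\ge 11$, and we determine the correct constant for large $k$: as $k\to\infty$, the absolute approximation ratios of $FFDk$ and $FFk$ both tend to $4/3$. The upper bound has no additive term and is uniform over all instances, although the rate of convergence that we prove is slow.

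For electricity distribution, we show that if the optimal egalitarian connection time is $r$, then both algorithms achieve at least $(1-o(1))\max\{3r/4,\ r/(2-r)\}$ as $k\to\infty$. This guarantee is tight, even for $FFDk$, as $r$ approaches any of the values $2/3,4/5,6/7,\dots$.

\keywords{Bin packing \and First-Fit Decreasing \and Absolute approximation ratio \and Fair division \and Electricity distribution}
\end{abstract}

\section{Introduction}
We study how much is lost when scarce electricity is scheduled greedily. A station with supply $S$ serves households whose demands, listed in $D$, add up to more than $S$. At each moment a household is either fully connected or disconnected. The aim is to maximize the fraction of time for which the worst-off household is connected. The optimum is called the \emph{egalitarian connection time}.

Baghel, Ravsky and Segal-Halevi \cite{BRS} reduced this task to \emph{$k$-times bin packing} ($k$BP). Households are items, bins have capacity $S$, and each item must occupy $k$ different bins. If the bins of an $N$-bin solution are connected in turn, then everybody is served for a fraction $k/N$ of the time. They proved that an optimal packing gives an optimal schedule for a suitable $k$.

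\subsection{The algorithms $FFk$ and $FFDk$}
Let $D_k$ denote the list $D$ repeated $k$ times. The algorithm $FFk$ of \cite{BRS} scans $D_k$ and puts each item in the first bin that has room for it and holds no copy of it. The algorithm $FFDk$ does the same after sorting $D$ in non-increasing order. It is proved in \cite{BRS} that
\[
FFk(D_k)\le \Big(\frac32+\frac1{5k}\Big)OPT(D_k)+3k,
\]
and it is conjectured that
\begin{align}
FFDk(D_k)&\le \tfrac{11}{9}\,OPT(D_k)+\tfrac69, \label{conj:ffd}\\
FFk(D_k)&\le 1.375\cdot OPT(D_k)\qquad\text{for } k>1. \label{conj:ff}
\end{align}

It matters that the conjectures have no term growing with $k$. In the experiments of \cite{BRS}, $k=100$ and households are connected about $89\%$ of the time. So $OPT(D_k)$ is typically close to $k$, and the term $3k$ exceeds the optimum itself.

As an example, let $S=18$ and $k=9$, and let $D$ consist of two items of size $9$ and ten items of size $1$. Then $FFDk$ fills one bin with the two large items and puts the ten small items in another. The second bin is almost half empty, but it is never used again: the large items do not fit, and the small items are already in it. So $FFDk$ uses $18$ bins. An optimal packing has $14$ bins, of which ten hold one large and nine small items, and four hold both large items. Since $\frac{11}{9}\cdot14+\frac69<18$, conjecture \eqref{conj:ffd} is false.

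\subsection{Results}
The loss in this example approaches $4/3$ as $k$ grows. Our main result is that, in the limit, no instance and no ordering of the items is worse.

\paragraph{1. Packings with maximal bins \textbf{(Section \ref{sec:maximal}).}}
Let $\lambda$ be the optimal fractional number of bins. We prove that a fractional packing made of maximal bins, which uses each item at most once, has at most $\min\{2\lambda-1,\ 4\lambda/3\}$ bins.

\paragraph{2. Upper bound \textbf{(Section \ref{sec:upper}).}}
We deduce that every list $D$ satisfies
\[
FFk(D_k)\le(4/3+\varepsilon_k)\cdot OPT(D_k),
\]
where $\varepsilon_k\to0$ and $\varepsilon_k$ does not depend on $D$. In particular, \eqref{conj:ff} holds for all sufficiently large $k$. Our estimate is only $\varepsilon_k=O((\log\log k/\log k)^{1/3})$, so it does not give a useful bound at $k=100$.

\paragraph{3. Lower bound \textbf{(Section \ref{sec:lower}).}}
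For every $k$ we give an instance on which $FFDk$ uses $2k$ bins and the optimum is $\lfloor 3k/2\rfloor+1$. This refutes \eqref{conj:ffd} for $k=9$ and all $k\ge11$. It also shows that sorting gives no worst-case advantage as $k\to\infty$.

\paragraph{4. Electricity distribution \textbf{(Section \ref{sec:electricity}).}}
As $k\to\infty$, the share of the egalitarian connection time that each algorithm guarantees tends to exactly $3/4$. When the optimum is $r\ge2/3$, the guaranteed time improves to $(1-o(1))\,r/(2-r)$. This is tight as $r$ approaches $2m/(2m+1)$, for each integer $m\ge1$.

\medskip
Section \ref{sec:conclusion} lists open questions. The proof of one lemma is in the Appendix.

\section{Related Literature}
\paragraph{First-Fit.}
For $k=1$, Johnson, Demers, Ullman, Garey and Graham \cite{JDUGG} analyzed the asymptotic ratio $1.7$ by assigning weights to the items. We use this technique throughout. D\'osa and Sgall \cite{DS} showed that the absolute ratio is also $1.7$. For $k>1$, the bound of \cite{BRS} quoted above also appears in the extended version \cite{BRS2}.

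\paragraph{First-Fit Decreasing.}
For $k=1$, inequality \eqref{conj:ffd} is a theorem of D\'osa \cite{Dosa}. For general $k$, the worst examples in \cite{BRS} use $\frac76OPT(D_k)+1$ bins, and the conjecture is repeated in \cite{BRS2}. Baghel \cite{Baghel} recently proved the bound $\frac{11}{9}OPT(D_k)+3k$ in special cases, determined by the size of the item that opens the last bin. Our examples show that any general bound with slope $11/9$ needs an additive term linear in $k$.

\paragraph{Greedy scheduling.}
One can view $FFk$ as filling the bins one at a time, giving priority to the items served least often so far. In queueing theory this is the longest-queue-first rule. The idea of analyzing it through mixtures of maximal schedules of sub-instances is called \emph{local pooling}. It is due to Dimakis and Walrand \cite{DW}, and was made quantitative by Joo, Lin and Shroff \cite{JLS}. We follow this idea, but their fluid limits keep the instance fixed, whereas we need a bound that is uniform over instances. We therefore give a separate, finite argument.

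\paragraph{Knapsack covers.}
When almost all items fit in one bin, we consider the items that a bin leaves out and truncate their sizes. This truncation comes from the knapsack-cover inequalities of Carr, Fleischer, Leung and Phillips \cite{CFLP}.

\section{Definitions and Notation}
\subsection{The fractional optimum}
The input is a nonempty list $D$ of items with sizes in $(0,S]$. Except in examples, $S=1$. We write $x$ both for an item and for its size; items of equal size are still distinct. The total size of a set $B$ is $V(B)$. The set is \emph{feasible} if $V(B)\le1$, and its \emph{gap} is then $1-V(B)$. A feasible set $B\subseteq L$ is \emph{maximal in $L$} if every item of $L\setminus B$ is larger than its gap.

For nonempty $L\subseteq D$, let $\lambda(L)$ be the minimum of $\sum_B z_B$ over nonnegative numbers $z_B$, indexed by the feasible subsets of $L$, such that $\sum_{B\ni x}z_B=1$ for every $x\in L$. The egalitarian connection time is $1/\lambda(D)$. Clearly
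\[
\max\{1,V(L)\}\le\lambda(L)\le\lambda(D),\qquad OPT(D_k)\ge k\,\lambda(D).
\]
For $\lambda\ge1$ put
\[
F(\lambda):=\min\{2\lambda-1,\ 4\lambda/3\}.
\]
This function is increasing, satisfies $F(\lambda)\ge\lambda$, and switches between its two expressions at $\lambda=3/2$.

\subsection{Passes of $FFk$}
\emph{Pass $j$} packs the $j$-th copy of every item. Our upper bounds hold even if each pass uses a different order. Let $N_j$ be the number of bins after pass $j$, so that $N_0=0$ and $N_k=FFk(D_k)$. Bins are numbered in the order of opening, and $\pi_x(j)$ is the bin that receives the $j$-th copy of $x$. We use two facts.
\begin{description}
\item[(P1)] When the $j$-th copy of $x$ is packed, each bin before $\pi_x(j)$ contains $x$ or has gap less than $x$. This remains true afterwards, so $\pi_x(j)$ is strictly increasing in $j$.
\item[(P2)] A pass opens at most $3\lambda(D)$ bins. Indeed, at the end of the pass these bins contain only copies from that pass, and any two of them have total size greater than $1$. Hence there are at most $2V(D)+1$ of them.
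\end{description}

\section{On packings with maximal bins}\label{sec:maximal}
A \emph{maximal mixture} on $L$ assigns a \emph{mass} $\mu_B\ge0$ to each set $B$ that is maximal in $L$, so that $\sum_{B\ni x}\mu_B\le1$ for every $x\in L$.

\begin{theorem}\label{thm:maximal}
Every maximal mixture on a nonempty set $L$ has total mass at most $F(\lambda(L))$.
\end{theorem}

In this section we fix a maximal mixture, denote its total mass by $\rho$, and write $\lambda=\lambda(L)$. We also fix a smallest item $y$ of $L$. If $L$ is feasible then $\rho\le1$, so we assume that the \emph{excess} $E:=V(L)-1$ is positive.

A \emph{cover} is a subset of $L$ of size at least $E$. Thus $B$ is feasible exactly when $L\setminus B$ is a cover, and maximal exactly when $L\setminus B$ is an inclusion-minimal cover. For nonnegative item weights $w$, double counting gives the following rules.
\begin{description}
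\item[(W1)] If every feasible set has weight at most $c$, then $w(L)\le c\lambda$.
\item[(W2)] If every maximal set has weight at least $1$, then $\rho\le w(L)$.
\item[(W3)] If every cover has weight at least $c$, then $(\lambda-1)\,w(L)\ge c\lambda$.
\end{description}
For (W3), note that an optimal fractional packing omits each item from sets of total mass $\lambda-1$.

\subsection{A small fractional optimum}
\begin{lemma}\label{lem:cover}
If $\lambda<3/2$, then $\rho\le2\lambda-1$.
\end{lemma}
\begin{proof}
Suppose not. After scaling down the mixture we have $2\lambda-1<\rho\le2$. Measure sizes in units of $E$, so that the covers are the sets of size at least $1$. Put $\alpha:=\min\{y,1/2\}$ and
\[
w(x):=\begin{cases}1&\text{if }x\ge1,\\ \min\{x,1-\alpha\}&\text{if }x<1.\end{cases}
\]
Every weight is at least $\alpha$, and $w(y)=\alpha$ if $y<1$.

Every cover has weight at least $1$. This is clear if it contains an item of size at least $1$, or if all its items have $w(x)=x$. Otherwise it contains an item of size less than $1$ and weight $1-\alpha$, and at least one more item.

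Next, a minimal cover $C$ has weight at most $2-\alpha$, and at most $1+\alpha$ if $y\in C$:
\begin{itemize}
\item If $|C|=1$, then $w(C)=1$.
\item If $|C|=2$, both items are smaller than $1$. So $w(C)\le2-2\alpha$, and $w(C)\le1$ if $y\in C$.
\item If $|C|\ge3$, let $x$ be a smallest item of $C$. Minimality gives $2x\le V(C)-x<1$. Hence $y\le x<1/2$, $\alpha=y$, and $w(C)\le V(C)<1+x$. This is at most $3/2\le2-\alpha$, and $1+x=1+\alpha$ if $y\in C$.
\end{itemize}

The mixture omits each item from sets of total mass at least $\rho-1$. The sets containing $y$ have mass at most $1$, and $1+\alpha\le2-\alpha$. Therefore
\[
(\rho-1)\,w(L)\le\sum_B\mu_B\,w(L\setminus B)\le(2-\alpha)+(\rho-1)(1+\alpha)\le\rho+1,
\]
where the last step uses $\rho\le2$. With (W3) we get $(\rho-1)\lambda\le(\rho+1)(\lambda-1)$. This says $\rho\le2\lambda-1$, a contradiction. \qed
\end{proof}

\subsection{At most three items per bin}
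\begin{lemma}\label{lem:three}
If no four items of $L$ fit together, then $\rho\le4\lambda/3$.
\end{lemma}
\begin{proof}
An item that fits with no other item gets weight $1$. Any other item that lies in no feasible triple gets weight $2/3$. An item $x$ that lies in a feasible triple satisfies $y\le x\le1-2y$, and gets weight
\[
w(x):=\frac13+\frac{x-y}{3(1-3y)}\in\Big[\frac13,\frac23\Big].
\]
When $y=1/3$, the second term is read as $0$. Every feasible singleton, pair or triple has weight at most $4/3$.

Maximal singletons and triples have weight at least $1$. So does a pair with an item that lies in no feasible triple. It remains to consider a maximal pair $\{x,x'\}$ in which both items lie in feasible triples. Neither item is $y$: if $x'=y$, then a feasible triple containing $x$ can be chosen to contain $y$ as well, contrary to maximality. Hence $x+x'+y>1$. This excludes $y=1/3$, and gives $w(x)+w(x')>1$. Now apply (W2) and (W1). \qed
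\end{proof}

\subsection{Four or more items per bin}
\begin{lemma}\label{lem:four}
If some four items of $L$ fit together and $\rho>2$, then $\rho\le4\lambda/3$.
\end{lemma}
\begin{proof}
Suppose that $\rho>4\lambda/3$. We have $y\le1/4$. Let $A$ be a maximal set with the largest gap. Denote this gap by $g$, and put $\sigma:=V(A)=1-g$ and $t:=|A|$.

\paragraph{\textbf{The gap of $A$ is large.}}
The sets containing $y$ have mass at most $1$, and every other maximal set has gap less than $y$. So
\[
\tfrac34\rho>\lambda\ge V(L)\ge\rho-(\rho-1)y-\max\{g,y\}.
\]
Since $y\le1/4$, this forces $g>y$ and
\begin{equation}\label{eq:gap}
g-\tfrac14>(\rho-1)\big(\tfrac14-y\big).
\end{equation}
As $\rho>2$, it follows that
\begin{equation}\label{eq:half}
2g+2y>1.
\end{equation}

The four smallest items fit together, so by \eqref{eq:half} the three smallest have size at most $g$. They therefore belong to $A$. The fourth fits with them, so maximality gives $t\ge4$. Hence $4y\le1-g$, and \eqref{eq:half} gives $g>1/3$.

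\paragraph{\textbf{The items outside $A$.}}
All these items are larger than $g$, so a feasible set contains at most two of them. Call an outside item \emph{heavy} if its size is at least $\sigma$, and \emph{medium} otherwise. Then:
\begin{enumerate}
\item[(a)] The only maximal set without outside items is $A$. A feasible set with an outside item misses some item of $A$.
\item[(b)] A heavy item fits with no other outside item.
\item[(c)] Two outside items fit with at most one item of $A$, by \eqref{eq:half}.
\item[(d)] If the only outside item of a maximal set is a medium item $h$, then the set misses at most two items of $A$.
\end{enumerate}
To prove (d), let $C$ be the missing part of $A$, and take $x\in C$. Maximality gives $h+\sigma-V(C)+x>1$. Hence $V(C)-x<2\sigma-1=1-2g<2y$, so $|C|\le2$.

\paragraph{\textbf{Case 1: there is a medium item.}}
Its size lies strictly between $g$ and $1-g$, so $g<1/2$. We first show that $\lambda\ge2$. If there is a heavy item, this follows from (b). Otherwise, give weight $1/2$ to each medium item and $1/t$ to each item of $A$. By (a), (d) and $t\ge4$, every maximal set has weight at least $1$. Since $\rho>2$, (W2) shows that there are at least three medium items. Now give weight $t-2$ to three of them, weight $1$ to each item of $A$, and weight $0$ to the rest. By (a) and (c), feasible sets have weight at most $2t-3$. The total weight is $4t-6$, so (W1) gives $\lambda\ge2$.

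Thus $\rho>8/3$, and \eqref{eq:gap} yields $5y>2-3g>1-g=\sigma$. Consequently $t=4$, and each item of $A$ is smaller than $2y$.

For a heavy item $h$, let $j_h$ be the least number of items of $A$ in a maximal set containing $h$. We claim that at most $j_h+1$ items of $A$ fit together with $h$. This is clear for $j_h=0$, and follows from (a) for $j_h\ge2$. Let $j_h=1$. If three items of $A$ fit with $h$, then $1-h\ge3y$. But every item of $A$ lies in a pair of items of $A$ that contains $y$, and such a pair has size less than $3y$. So no maximal set consists of $h$ and one item of $A$, a contradiction.

Give weight $1/4$ to each item of $A$, weight $1/2$ to each medium item, and weight $1-j_h/4$ to each heavy item $h$. By (a)--(d) and the claim, maximal sets have weight at least $1$ and feasible sets have weight at most $5/4$. Hence $\rho\le5\lambda/4$, a contradiction.

\paragraph{\textbf{Case 2: all outside items are heavy.}}
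If there are $a$ of them, then (a) and (b) give $\rho\le a+1$ and $\lambda\ge a$. Since $\rho>2$ and $\rho>4\lambda/3$, we must have $a=2$ and $8/3<\rho\le3$.

Let $h_1,h_2$ be the heavy items, and let $c_i$ be the largest size of a subset of $A$ that fits with $h_i$. Give weight $x/\sigma$ to each $x\in A$ and weight $1-c_i/\sigma$ to $h_i$. By (W1),
\begin{equation}\label{eq:twoheavy}
\lambda\ge3-(c_1+c_2)/\sigma .
\end{equation}

Consider a maximal set that contains $h_i$ but not $y$. Its part in $A$ has size greater than $c_i-y$. If $c_i>0$, this part is nonempty, so its size is also at least $y$. In all cases its size is at least $c_i/2$.

For each $i$, these sets have total mass at least $\rho-2$, because the sets containing $y$ or the other heavy item have mass at most $2$. Similarly, $\mu_A\ge\rho-2$. Adding up the sizes of the items of $A$ over the mixture, we get
\[
(\rho-2)\,\sigma+(\rho-2)(c_1+c_2)/2\le\sigma .
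\]
So $(c_1+c_2)/\sigma\le2(3-\rho)/(\rho-2)\le3(3-\rho)$. By \eqref{eq:twoheavy}, $\lambda\ge3\rho-6>3\rho/4$, a contradiction. \qed
\end{proof}

\begin{proof}[of Theorem \ref{thm:maximal}]
If $\lambda<3/2$, use Lemma \ref{lem:cover}. If $\lambda\ge3/2$, then $F(\lambda)=4\lambda/3\ge2$, so we may assume $\rho>2$. Then Lemma \ref{lem:three} or Lemma \ref{lem:four} applies. \qed
\end{proof}

\section{The Absolute Approximation Ratio}
In this section and in the Appendix, $\lambda=\lambda(D)$ and $F=F(\lambda)$.

\subsection{$FFk$ --- upper bound}\label{sec:upper}
\begin{theorem}\label{thm:upper}
Let $q\ge12$ and $k\ge5q^{q^3+1}$ be integers. For every list $D$,
\[
FFk(D_k)\le\Big(F(\lambda)+\frac{7\lambda}{q}\Big)k\le\Big(\frac43+\frac7q\Big)OPT(D_k).
\]
\end{theorem}

Theorem \ref{thm:maximal} does not apply directly. Some items use up their $k$ copies in early bins, so the later bins need not be maximal in $D$. The proof has three steps.
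\begin{itemize}
\item We show that all but $O(\lambda q^2)$ items finish within the desired number of bins.
\item If $FFk$ uses too many bins, we find a long stretch of bins in which very few of the remaining items finish.
\item Nearly all bins of this stretch are maximal in one common set of items, which contradicts Theorem \ref{thm:maximal}.
\end{itemize}
The first step is the following lemma, proved in the Appendix.

\begin{lemma}\label{lem:small}
Let $0<\delta\le1/12$. There is a set $Z\subseteq D$ with $|Z|\le\lambda/\delta^2$ such that
\[
(1-3\delta)\,\pi_y(j)\le F\cdot(j+1)\qquad\text{for all }y\in D\setminus Z\text{ and all }j\ge1 .
\]
\end{lemma}

\begin{proof}[of Theorem \ref{thm:upper}]
The second inequality follows from $OPT(D_k)\ge k\lambda$. For the first, put $M:=q^3$ and $\Lambda:=F+6\lambda/q$. Since $q\ge12$,
\[
\frac{F}{1-3/q}\le\Big(1+\frac4q\Big)F\le\Lambda\le2\lambda .
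\]
Let $Z$ be given by Lemma \ref{lem:small} with $\delta=1/q$. Suppose that $N_k>(\Lambda+\lambda/q)k$.

\paragraph{\textbf{Choosing a pass.}}
Choose $j\in\{0,\dots,k\}$ to maximize $N_j-\Lambda j$. Then
\begin{equation}\label{eq:ahead}
N_j-\Lambda j>\lambda k/q\ge5\lambda q^M,
\end{equation}
so $j>q^M$ by (P2). Moreover,
\begin{equation}\label{eq:rate}
N_j-N_{j-p}\ge\Lambda p\qquad\text{for }0\le p\le j .
\end{equation}

\paragraph{\textbf{Choosing a stretch of bins.}}
For $0\le i\le M$, let
\[
L_i:=\{x\in D:\ \pi_x(j)>N_{j-q^i}\}.
\]
These sets increase with $i$. If $y\notin Z$, then Lemma \ref{lem:small}, \eqref{eq:ahead} and (P2) give
\[
\pi_y(j)\le\Lambda j+2\lambda<N_j-3\lambda q^M\le N_{j-q^M}.
\]
Hence $L_M\subseteq Z$, and $|L_M|\le\lambda q^2$. So there is an $i<M$ with $|L_{i+1}\setminus L_i|\le\lambda/q$.

Put $p:=q^{i+1}$. Consider the bins numbered $N_{j-p}+1,\dots,N_{j-p/q}$, with their contents at the end of pass $j$. By \eqref{eq:rate} and (P2), there are at least $(\Lambda-3\lambda/q)p$ of them. They were opened after pass $j-p$, so each item occurs in at most $p$ of them. By (P1), they contain only items of $L_{i+1}$.

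\paragraph{\textbf{Obtaining a maximal mixture.}}
Discard the bins that contain an item of $L_{i+1}\setminus L_i$. There are at most $\lambda p/q$ such bins, so at least $(\Lambda-4\lambda/q)p>Fp$ bins remain. Each is a nonempty subset of $L_i$. Each is maximal in $L_i$ by (P1), since the $j$-th copy of every item of $L_i$ went to a later bin. Giving every remaining bin mass $1/p$, we obtain a maximal mixture on $L_i$ of total mass greater than $F\ge F(\lambda(L_i))$. This contradicts Theorem \ref{thm:maximal}. \qed
\end{proof}

\subsection{$FFDk$ --- lower bound}\label{sec:lower}
\begin{theorem}\label{thm:lower}
Let $m\ge1$ and $u\ge2m-1$ be integers, and let $S=2mu$. Let $D$ consist of $2m$ large items of size $u$, followed by $u+1$ small items of size $1$. Then, for every $k\ge1$,
\[
FFDk(D_k)=k+\Big\lceil\frac km\Big\rceil,\qquad\text{while}\qquad\lambda(D)=1+\frac1{2m}+\frac1{2mu}.
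\]
If $m=1$ and $u=k$, then $FFDk(D_k)=2k$ and $OPT(D_k)=\lfloor3k/2\rfloor+1$.
\end{theorem}
\begin{proof}
We claim that after pass $j$ the last bin consists of all the small items and the last $i:=2\,((j-1)\bmod m)$ large items, and that no earlier bin can accept any item. This holds after pass $1$, which fills one bin with the large items and puts the small items in a second bin.

Suppose that it holds after pass $j$. The last bin has free space $(2m-i-1)u-1$. In the next pass it accepts the first $2m-i-2$ large items, none of which it already holds. It then has free space $u-1$ and holds every small item, so it accepts nothing further. The other $i+2$ large items go to a new bin. If $i+2\le2m-2$, all the small items join them. If $i+2=2m$, that bin is full and the small items open another. This proves the claim. It also shows that pass $j$ opens two bins if $j\equiv1\pmod m$, and one bin otherwise.

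To compute $\lambda$, spread mass $(u+1)/u$ evenly over the sets of $2m-1$ large and $u$ small items. This covers each small item exactly once. It covers each large item $\frac{(u+1)(2m-1)}{2mu}\le1$ times, and the set of all large items supplies the rest. All these sets have size $S$, so $\lambda=V(D)/S$, which is the stated value.

Finally, let $m=1$ and $u=k$. Take $k+1$ bins, each holding all the small items except a different one, and $\lfloor k/2\rfloor$ bins holding both large items. The remaining $2\lceil k/2\rceil\le k+1$ copies of large items go to distinct bins of the first kind. This packing has $\lfloor3k/2\rfloor+1$ bins. It is optimal because $kV(D)/S=(3k+1)/2$. \qed
\end{proof}

Let $R(FFk)$ be the \emph{absolute approximation ratio} of $FFk$, that is, the supremum of $FFk(D_k)/OPT(D_k)$ over all instances. Define $R(FFDk)$ in the same way.

\begin{corollary}
$\lim_{k\to\infty}R(FFDk)=\lim_{k\to\infty}R(FFk)=4/3$. Conjecture \eqref{conj:ffd} is false for $k=9$ and for every $k\ge11$. Conjecture \eqref{conj:ff} is true for all sufficiently large $k$.
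\end{corollary}
\begin{proof}
For $q$ and $k$ as in Theorem \ref{thm:upper}, the two theorems give
\[
\frac{4k}{3k+2}\le R(FFDk)\le R(FFk)\le\frac43+\frac7q .
\]
This proves the limits, and $q=168$ gives \eqref{conj:ff}. The instance with $m=1$ and $u=k$ violates \eqref{conj:ffd} when $18k>11\lfloor3k/2\rfloor+17$. This holds for odd $k\ge9$ and for even $k\ge12$. \qed
\end{proof}

The same instance shows that a bound of the form $FFDk(D_k)\le\frac{11}{9}OPT(D_k)+f(k)$ requires $f(k)\ge k/6-11/9$.

\section{$FFk$ and $FFDk$ for fair electricity distribution}\label{sec:electricity}
\begin{corollary}
Let $q\ge12$ and $k\ge5q^{q^3+1}$ be integers. On every instance with egalitarian connection time $r$, both $FFk$ and $FFDk$ connect each household for a fraction of the time that is at least
\[
\Big(1-\frac7q\Big)\max\Big\{\frac{3r}{4},\ \frac{r}{2-r}\Big\}.
\]
Conversely, for every integer $m\ge1$ there are instances with $r$ arbitrarily close to $r_m:=2m/(2m+1)$ on which $FFDk$ gives at most $r_m/(2-r_m)=m/(m+1)$, whatever the value of $k$.
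\end{corollary}
\begin{proof}
By Theorem \ref{thm:upper} and $\lambda\le F$, the connection time $k/N_k$ is at least $(1-7/q)/F$. Since $r=1/\lambda$, we have $1/F=\max\{3r/4,\ r/(2-r)\}$. For the converse, let $u\to\infty$ in Theorem \ref{thm:lower}. \qed
\end{proof}

For instance, with $m=1$ the households could be connected for almost $2/3$ of the time, and $FFDk$ connects them for $1/2$. With $m=9$ they need to be disconnected for only about $1/19$ of the time, and $FFDk$ disconnects them for at least $1/10$.

\section{Conclusion and Future Directions}\label{sec:conclusion}
As $k$ grows, the absolute ratios of $FFk$ and $FFDk$ approach the same limit, $4/3$. Thus neither sorting the demands nor increasing $k$ lets these algorithms guarantee more than $3/4$ of the egalitarian connection time. The following questions remain.
\begin{enumerate}
\item Our threshold for $k$ is very large. Is $R(FFk)\le4/3+O(1/k)$? Is $FFDk(D_k)\le\frac43OPT(D_k)+O(1)$ for all $k$?
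\item Does \eqref{conj:ffd} hold for $2\le k\le8$ and for $k=10$?
\item For each value of $\lambda$, what is the worst-case number of bins per pass of $FFDk$ as $k\to\infty$? We have shown that $F(\lambda)$ is sharp as $\lambda$ approaches $1+1/(2m)$.
\end{enumerate}

\begin{thebibliography}{9}
\bibitem{Baghel} Baghel, D.K.: On the upper bound of the generalization of FFD to solve $q$BP for some special cases. arXiv:2607.10731 (2026)
\bibitem{BRS} Baghel, D.K., Ravsky, A., Segal-Halevi, E.: $k$-times bin packing and its application to fair electricity distribution. In: SAGT (2024). Extended version: arXiv:2311.16742
\bibitem{BRS2} Baghel, D.K., Ravsky, A., Segal-Halevi, E.: Time and supply fairness in electricity distribution using $k$-times bin packing. arXiv:2605.12812 (2026)
\bibitem{CFLP} Carr, R.D., Fleischer, L.K., Leung, V.J., Phillips, C.A.: Strengthening integrality gaps for capacitated network design and covering problems. In: SODA (2000)
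\bibitem{DW} Dimakis, A., Walrand, J.: Sufficient conditions for stability of longest-queue-first scheduling: second-order properties using fluid limits. Advances in Applied Probability 38 (2006)
\bibitem{Dosa} D\'osa, G.: The tight bound of First Fit Decreasing bin-packing algorithm is $FFD(I)\le11/9\,OPT(I)+6/9$. In: ESCAPE (2007)
\bibitem{DS} D\'osa, G., Sgall, J.: First Fit bin packing: a tight analysis. In: STACS (2013)
\bibitem{JDUGG} Johnson, D.S., Demers, A., Ullman, J.D., Garey, M.R., Graham, R.L.: Worst-case performance bounds for simple one-dimensional packing algorithms. SIAM Journal on Computing 3 (1974)
\bibitem{JLS} Joo, C., Lin, X., Shroff, N.B.: Understanding the capacity region of the greedy maximal scheduling algorithm in multihop wireless networks. IEEE/ACM Transactions on Networking 17 (2009)
\end{thebibliography}

\appendix
\section{Proof of Lemma \ref{lem:small}}
If $V(D)\le1$, then $\pi_y(j)=j$ for every item and we take $Z=\emptyset$. So assume that $E:=V(D)-1>0$.

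Continue the algorithm for infinitely many passes, and let $B_1,B_2,\dots$ be the final contents of the bins. Later passes do not change $\pi_y(j)$. By (P1), every $B_b$ is maximal in $D$. If $t=\pi_y(j)$, then exactly $j$ of the sets $B_1,\dots,B_t$ contain $y$, and the others have gap less than $y$. Other items may occur in these sets far more than $j$ times. The next lemma bounds their contribution.

\begin{lemma}\label{lem:lead}
Let $0\le w(x)\le\kappa x$ for all $x\in D$. For every item $y$ and $t=\pi_y(j)$,
\[
\sum_{b=1}^t w(B_b)\le(j+1)\,w(D)+\kappa\,t\min\{y,E\}.
\]
\end{lemma}
\begin{proof}
Let $c_x(b)$ be the number of sets among $B_1,\dots,B_b$ that contain $x$. By (P1), a copy of $x$ in $B_b$ comes from pass $c_x(b)$. Put
\[
\Phi(b):=\sum_{x\in D}x\cdot\max\{0,\ c_x(b)-c_y(b)-1\},
\]
so that $\Phi(0)=0$. If $y\in B_b$, then $\Phi(b)\le\Phi(b-1)$.

Suppose that $y\notin B_b$, and let $p:=c_y(b)$. Then $\Phi(b)-\Phi(b-1)$ is the total size of the copies in $B_b$ that come from pass $p+2$ or later. In pass $p+1$, bin $b$ rejected $y$, so its size $\ell$ at that moment satisfied $\ell+y>1$. The items added afterwards have total size at most $1-\ell<y$. They differ from $y$ and from the items already in the bin, so their total size is also at most $V(D)-\ell-y<E$.

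Hence $\Phi(t)\le t\min\{y,E\}$. Since $c_y(t)=j$, we have $\sum_xw(x)c_x(t)\le(j+1)w(D)+\kappa\Phi(t)$, as required. \qed
\end{proof}

\begin{proof}[of Lemma \ref{lem:small}]
In each case we define $Z$, take an item $y\notin Z$, and write $t=\pi_y(j)$.

\paragraph{\textbf{Case 1: $\lambda<3/2$.}}
Put $w(x):=\min\{x,E\}$ and $W:=w(D)$. Every cover of $D$ has weight at least $E$, so (W3) gives $W/E\ge\lambda/(\lambda-1)$. A minimal cover $C$ containing an item $x$ has $w(C)\le V(C)<E+x$. It is either a singleton or consists of items smaller than $E$, so also $w(C)<2E$. These bounds apply to the sets $D\setminus B_b$. By Lemma \ref{lem:lead},
\begin{equation}\label{eq:omit}
W(t-j-1)\le\sum_{b=1}^t w(D\setminus B_b)+t\min\{y,E\}.
\end{equation}

If $W>E/\delta$, take $Z=\emptyset$. The right side of \eqref{eq:omit} is at most $3Et$, so $(1-3\delta)t\le j+1$.

If $W\le E/\delta$, let $Z$ consist of the items larger than $\delta E$. Each has weight greater than $\delta E$, so $|Z|\le1/\delta^2$. The right side of \eqref{eq:omit} is now at most
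\[
(t-j)(1+\delta)E+2jE+\delta Et\le E\,(t+j+2\delta t).
\]
We may assume $t\ge j+1$. Then $\lambda(t-j-1)\le(\lambda-1)(t+j+2\delta t)$. As $2(\lambda-1)<1$, this gives $(1-\delta)t\le(2\lambda-1)(j+1)$.

\paragraph{\textbf{Case 2: $\lambda\ge3/2$, and every maximal set has size at least $1/2$.}}
Let $Z$ consist of the items larger than $\delta$, so that $|Z|\le\lambda/\delta$. Lemma \ref{lem:lead} with $w(x)=x$ gives
\[
(t-j)(1-\delta)+j/2\le\lambda(j+1)+\delta t .
\]
Hence $(1-2\delta)t\le(\lambda+\frac12)(j+1)\le\frac43\lambda(j+1)$.

\paragraph{\textbf{Case 3: $\lambda\ge3/2$, and some maximal set $A$ has size $\sigma<1/2$.}}
Let $a$ be the number of items outside $A$. They are all larger than $1/2$, so $\lambda\ge a$. Among the bins opened in one pass, at most one contains only items of $A$ at the end of that pass. So a pass opens at most $a+1$ bins. If $a\ne2$, then $t\le(a+1)j\le\frac43\lambda j$, and we take $Z=\emptyset$.

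Let $a=2$, so that $\lambda\ge2$. Let $Z$ consist of the items larger than $\delta\sigma$. Then $|Z|\le2+1/\delta\le\lambda/\delta^2$, and $y\in A$. Give weight $x/\sigma$ to each $x\in A$, and weight $1-(1-h)/\sigma\in(0,1]$ to each outside item $h$. Feasible sets have weight at most $1$, so the total weight is at most $\lambda$.

Now add $1$ to the weight of each outside item, and call the result $w$. Then $w(D)\le\lambda+2$, and $w(x)\le2x/\sigma$ for all $x$. Every maximal set equals $A$ or contains an outside item, so it has weight at least $1$. A maximal set without $y$ contains an outside item and has gap less than $\delta\sigma$, so its weight exceeds $2-\delta$. By Lemma \ref{lem:lead},
\[
(2-\delta)(t-j)+j\le(\lambda+2)(j+1)+2\delta t .
\]
Therefore $(2-3\delta)t\le(\lambda+3)(j+1)\le\frac83\lambda(j+1)$, which implies the claim. \qed
\end{proof}

\end{document}
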